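# Asymptotically Optimal Linear and Finite-Alphabet Compression for the Neyman-Pearson Detection of a Gaussian Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a stationary Gaussian source by $k$ sensors. Each sensor observes the same $n$ source samples in independent white Gaussian noise and sends one message to a fusion center. The false alarm level is fixed and $k/n\to c\in(0,\infty)$. Bianchi, Jakubowicz and Roueff found the best error exponent among orthogonal linear precoders. We obtain the following results. **1)** For any nonzero integrable spectral density, we determine the best exponent among all non-adaptive linear precoders. Under their assumptions it strictly exceeds the orthogonal optimum, at every noise level. **2)** If the logarithm of the spectral density is also integrable, nonlinear sensors make the miss probability decay super-exponentially. Among all rules with a fixed alphabet size $M\ge2$, the smallest miss probability is $\exp\{-\frac n4\log k-nK+o(n)\}$, and we identify $K$. We also find $K$ when $M\to\infty$ with $\log M=o(\sqrt n)$. For arbitrary alphabet sizes, we find the logarithm of the smallest miss probability up to $O(n)$. **3)** In both cases where $K$ is identified, it is approached by sensors that quantize their received energy. These sensors must know the noise variance, but need no information on the source.

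## I. Introduction

A wireless sensor network that has to detect a random signal can rarely send all its samples to the fusion center (FC). Bianchi, Jakubowicz and Roueff [1] studied the resulting compression problem for a stationary Gaussian source. They considered *dumb* sensors, which receive few instructions and compute little, and they let each sensor send one linear combination of its samples. Their main theorem [1, Theorem 2] gives the largest error exponent among orthogonal precoders, and shows that their Principal Frequencies Strategy (PFS) attains it. Two questions remain.

- What is the best exponent without orthogonality? Random precoders sometimes beat the PFS in the experiments of [1]. The general problem is set aside there as difficult and likely to require heavy signaling.
- How much is lost by requiring the compression to be linear?

Work close to the first question concerns power allocation. Grossi and Lops [2] optimize Kullback-Leibler criteria over the eigenmodes of a MIMO code. Maya, Rey Vega and Galarza [3] optimize the energy profile of orthogonal precoders on a multiple access channel. The allocation problem that appears below is of the same kind. We show that it gives the exact optimum in the model of [1], where every sensor has its own noise and a unit-norm precoder.

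The closest work on the second question concerns distributed Gaussian mean testing, by Acharya, Canonne and Tyagi [4], Szabó, Vuursteen and van Zanten [5], [6], and Canonne and Nimitt [7]. These papers study, up to constant factors, when a signal can be detected with fixed error probabilities. The energy and sign statistics that we use appear in [5], [6]. We consider instead the decay of the miss probability, with sharp constants. To our knowledge, the expansions of Theorems 2 and 3 are new. Their converse uses Borell's reverse hypercontractivity [8], which Liu, van Handel and Verdú [9] developed as a tool for converse bounds.

Section II describes the model, and Section III records two bounds on the miss probability. Section IV gives the best linear exponent for integrable spectra. For log-integrable spectra, it then gives the best performance of finite-alphabet sensors, for which a single bit already outperforms every non-adaptive linear strategy asymptotically. Section V shows that counting quantized energies approaches the optimum for small alphabets. The theorems are proved in the appendices.

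### Notations

For a function $g$ on $[-\pi,\pi]$ we write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^\pi g$, and for a set $E$ we write $|E|=\langle\mathbb 1_E\rangle$. The Toeplitz matrix with symbol $g$ is $T_n(g)$. The trace norm of a matrix is $\|\cdot\|_1$. The standard normal distribution function is $G$, and $D$ is the Kullback-Leibler divergence. Logarithms are natural. We set
$$\varphi(\mu)=\log(1+\mu)-\frac{\mu}{1+\mu}=2D\big(\mathcal N(0,1)\,\|\,\mathcal N(0,1+\mu)\big).$$
Since $\varphi'(\mu)=\mu/(1+\mu)^2$, the function $\varphi$ is $\frac14$-Lipschitz on $[0,\infty)$ and $\varphi(\mu)\le\mu^2/2$.

## II. The Framework

### A. Observation model at the sensor nodes

Sensor $i=1,\dots,k$ observes a vector $\boldsymbol y_i\in\mathbb R^n$, and the hypotheses are
$$H_0:\ \boldsymbol y_i=\boldsymbol w_i,\qquad\qquad H_1:\ \boldsymbol y_i=\boldsymbol x+\boldsymbol w_i .$$
The vectors $\boldsymbol x\sim\mathcal N(0,\Gamma_n)$ and $\boldsymbol w_i\sim\mathcal N(0,\sigma^2I_n)$ are independent. Here $\Gamma_n=T_n(f)$, where $f\ge0$ is an even spectral density. We write $\rho=f/\sigma^2$ and work in the regime
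$$n\to\infty,\qquad k/n\to c\in(0,\infty).\tag{1}$$
We use two assumptions.

**B1.** *The density $f$ is integrable and $\langle f\rangle>0$.*

**B2.** *The function $\log f$ is integrable.*

Assumption B2 is needed only for finite alphabets. It holds for every stationary ARMA source. The theorem of [1] assumes that $c<1$, that $f$ is continuous, and that every level set of $f$ has measure zero.

### B. Assumptions and constraints on the network

*1) Linear strategies.* Sensor $i$ sends the real number $z_i=\boldsymbol a_i^T\boldsymbol y_i$. The matrix $A_n=[\boldsymbol a_1,\dots,\boldsymbol a_k]$ is fixed before the observations. Rescaling a message changes nothing, so we take $\|\boldsymbol a_i\|=1$. A linear strategy is a sequence $\mathcal A=(A_n)$, and it is orthogonal if $A_n^TA_n=I_k$.

*2) $M$-ary strategies.* The sensors speak once each, in order. Sensor $i$ sends $u_i\in\{1,\dots,M\}$, drawn with probability
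$$\psi_i(u\mid\boldsymbol y_i,u_1,\dots,u_{i-1},\xi).$$
The variable $\xi$ is common randomness, independent of the data and known to the FC. The rules $\psi_i$ are arbitrary measurable functions and may depend on $f$ and $\sigma^2$. This class thus allows unlimited computation, and any feedback based on earlier messages.

## III. Likelihood Ratio Test

### A. Miss probabilities and error exponents

Fix a false alarm level $\alpha\in(0,1)$. For a precoder $A_n$, let $\beta_n(\alpha;A_n)$ be the smallest miss probability of a test of level $\alpha$. We set
$$\overline K_\alpha(\mathcal A)=\limsup_n-\frac1n\log\beta_n(\alpha;A_n).$$
When the limit exists, it is called the error exponent of $\mathcal A$. We denote by $\beta_n^*(\alpha;M)$ the infimum of the miss probability over all $M$-ary strategies and all tests of level $\alpha$.

### B. Two standard bounds

Let $p_0$ and $p_1$ be the densities of the data of the FC under the two hypotheses, and let $\ell=\log(p_0/p_1)$.

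**Lemma 1.** *(a) For all real $\gamma$, a test of level $\alpha$ has miss probability at least $e^{-\gamma}\big(1-\alpha-\mathbb P_0(\ell>\gamma)\big)$.*

*(b) For testing $\mathcal N(0,I_d)$ against $\mathcal N(0,I_d+R)$ with $R\succeq0$, the smallest miss probability $\beta$ at level $\alpha$ satisfies*
$$\big|-\log\beta-\tfrac12\operatorname{Tr}\varphi(R)\big|\le C_\alpha\sqrt d,$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* For (a), use $p_1\ge e^{-\gamma}p_0$ on $\{\ell\le\gamma\}$. For (b), diagonalize $R$. Under $H_0$, $\ell$ has mean $\frac12\operatorname{Tr}\varphi(R)$ and variance at most $d/2$. Combine Chebyshev's inequality with (a) for one direction, and with $\mathbb P_1(\ell\ge\gamma)\le e^{-\gamma}$ for the other. ∎

For a linear strategy, part (b) applies with $d=k$ and $R=A_n^T\Gamma_nA_n/\sigma^2$.

## IV. Error Exponents

### A. Case of arbitrary linear precoders

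Let $\lambda(t)$, $0<t<1$, be the nonincreasing rearrangement of $\rho$, and let $\bar c=\min(c,1)$. For $c\le1$, the exponent of [1] can be written
$$K_{\rm orth}(c)=\frac12\int_0^c\varphi(\lambda(t))\,dt .$$
It corresponds to measuring each of the strongest frequencies once. Non-orthogonal precoders can measure the frequency $\omega$ with an arbitrary weight $p(\omega)$. The $k$ sensors limit both the total weight and the number of frequencies in use. This leads to
$$K_{\rm lin}(c)=\sup\Big\{\tfrac12\langle\varphi(p\rho)\rangle:\ p\ge0,\ \langle p\rangle\le c,\ |\{p>0\}|\le c\Big\}.\tag{2}$$

To solve this problem, define for $\nu>0$
$$h_\nu(\lambda)=\max_{p\ge0}\{\varphi(p\lambda)-\nu p\}.\tag{3}$$
The derivative $\varphi'$ increases on $[0,1]$ and then decreases to zero. Hence $\varphi(\mu)/\mu$ has a unique maximizer $\mu_*\approx2.163$, with maximum $v_*\approx0.216$. The maximizer in (3) is $p=0$ if $\lambda<\nu/v_*$. If $\lambda>\nu/v_*$, it is
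$$p=\frac{1-2v+\sqrt{1-4v}}{2\nu},\qquad v=\frac\nu\lambda .\tag{4}$$
Both values are maximizers when $\lambda=\nu/v_*$. A positive maximizer satisfies
$$p\lambda\ge\mu_*,\qquad \nu p=\Big(\frac{p\lambda}{1+p\lambda}\Big)^2<1.\tag{5}$$

It remains to realize given weights with unit-norm precoders. We do so with the usual harmonic frame construction.

**Definition 1 (multisine strategy).** A *profile* is an even step function $p\ge0$ with $\langle p\rangle=c$ and $|\{p>0\}|<c$. Let $j_1<\dots<j_r$ be the integers $j\in(0,n/2)$ such that $p(2\pi j/n)>0$. For large $n$ we have $2r<k$. Let $p_l$ be proportional to $p(2\pi j_l/n)$, with $2\sum_lp_l=k$. Sensor $i$ uses the precoder
$$a_i(t)=\frac2{\sqrt{nk}}\sum_{l=1}^r\sqrt{p_l}\,\cos\Big(\frac{2\pi j_lt}n-\frac{2\pi li}k\Big),\qquad t=0,\dots,n-1.$$

A profile consists of finitely many numbers, which do not depend on $n$ and are the same for all sensors. A sensor needs only these numbers, its own index, $n$ and $k$.

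**Theorem 1.** *Assume B1 and (1), and let $\alpha\in(0,1)$.*

*(i) Every linear strategy satisfies $\overline K_\alpha(\mathcal A)\le K_{\rm lin}(c)$. Moreover,*
$$K_{\rm lin}(c)=\min_{\nu>0}\frac12\Big\{c\nu+\int_0^{\bar c}h_\nu(\lambda(t))\,dt\Big\}.\tag{6}$$

*(ii) The multisine strategy with profile $p$ has error exponent $\frac12\langle\varphi(p\rho)\rangle$. These exponents come arbitrarily close to $K_{\rm lin}(c)$. The value $K_{\rm lin}(c)$ itself is attained if the profile is refined slowly with $n$.*

*(iii) Let $c\le1$. Then $K_{\rm lin}(c)\ge K_{\rm orth}(c)$, with equality if and only if $\lambda$ is constant on $(0,c)$ with a value at least $\mu_*$.*

The proof is in Appendix A-A. The discussion in [1, Section IV-C] suggests that orthogonal precoders are best when the noise is weak. By (iii), under the assumptions of [1] they are strictly suboptimal at every noise level.

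### B. Case of finite alphabets

We first explain heuristically why nonlinear sensors should do much better. A miss typically occurs because the source happens to be too small to be noticed. A sensor that measures $\|\boldsymbol y_i\|^2$ notices the source as soon as $\|\boldsymbol x\|^2\gg\sigma^2\sqrt n$. Under B2, the probability that $\|\boldsymbol x\|^2$ is only of order $\sqrt n$ is $n^{-n/4}e^{O(n)}$. The next theorem shows that no rule with a small alphabet improves on this mechanism, even in the term of order $n$.

A *scalar quantizer* $Q$ is a partition of $\mathbb R$ into finitely many intervals, at least two, with nonempty interiors. Let $Q(\theta)$ be the law of the cell that contains an $\mathcal N(\theta,1)$ variable. For $M\in\{2,3,\dots,\infty\}$, set
$$D_Q(\theta)=D\big(Q(0)\,\|\,Q(\theta)\big),\qquad D_M(\theta)=\sup_QD_Q(\theta),$$
where the supremum is over quantizers with at most $M$ cells. In particular, $D_\infty(\theta)=\theta^2/2$. The *quantization loss* is
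$$\Lambda_M(c)=\sup_{\theta>0}\Big\{\tfrac14\log(2ec\,\theta^2)-cD_M(\theta)\Big\}.\tag{7}$$

**Theorem 2.** *Assume B1, B2 and (1), and let $\alpha\in(0,1)$. Suppose either that $M_n=M\ge2$ is constant, or that $M_n\to\infty$ with $\log M_n=o(\sqrt n)$. In the second case set $M=\infty$. Then*
$$-\frac1n\log\beta_n^*(\alpha;M_n)=\frac14\log\frac ke+\frac12\langle\log\rho\rangle-\Lambda_M(c)+o(1).\tag{8}$$
*Moreover, $0=\Lambda_\infty(c)\le\Lambda_M(c)\le\frac14\log2$.*

Increasing the message length from one bit to $o(\sqrt n)$ bits therefore gains at most $\frac14\log2$ in (8). Longer messages eventually improve the leading term.

**Theorem 3.** *Assume B1, B2 and (1), and let $\alpha\in(0,1)$. For every sequence $M_n\ge2$,*
$$-\log\beta_n^*(\alpha;M_n)=\frac n2\log B_n+O(n),\qquad B_n=\max\big\{\sqrt n,\ \min(\log M_n,n)\big\}.$$

The proofs are in Appendices A-B and A-C.

### C. Illustration and comparisons

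The table gives the best value of $-\frac1n\log(\text{miss probability})$ up to $o(1)$, under the assumptions of the corresponding results.

| Messages | Best value |
|---|---|
| Orthogonal linear [1] | $K_{\rm orth}(c)$ |
| Arbitrary linear (Theorem 1) | $K_{\rm lin}(c)$ |
| Fixed alphabet (Theorem 2) | $\frac14\log(k/e)+\frac12\langle\log\rho\rangle-\Lambda_M(c)$ |
| Uncompressed, under B1 and B2 | $\frac12\log(k/e)+\frac12\langle\log\rho\rangle$ |

The last line follows from Lemma 1(b), applied to the sufficient statistic $k^{-1/2}\sum_i\boldsymbol y_i$, and from Lemma 2 in Appendix B. To leading order, one bit per sensor thus retains half of the uncompressed performance. The fraction retained by a linear strategy tends to zero.

The gain within the linear class can also be large. Let $c\le1$, let $f$ have a finite essential supremum $F$, and let $\sigma\to\infty$. Then
$$K_{\rm lin}(c)\sim\frac{cv_*F}{2\sigma^2},\qquad\text{whereas}\qquad K_{\rm orth}(c)\le\frac{cF^2}{4\sigma^4}.$$
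For the upper bound on $K_{\rm lin}$, take $\nu=v_*F/\sigma^2$ in (6). For the lower bound, take $p=\mu_*\sigma^2/F$ in (2), on a set of measure $cF/(\mu_*\sigma^2)$ where $f$ is close to $F$.

## V. An Energy-Based Low Complexity Test

### A. A counting test

Each sensor computes its normalized energy
$$T_i=\frac{\|\boldsymbol y_i\|^2-n\sigma^2}{\sigma^2\sqrt{2n}}.$$

**Definition 2 (quantized energy strategy).** Fix two scalar quantizers $Q_1,Q_2$ and a weight $\eta\in(0,1]$. The first $\lfloor\eta k\rfloor$ sensors send the cell of $Q_1$ that contains their statistic $T_i$. The other sensors, if any, do the same with $Q_2$.

**Counting test.** Accept $H_0$ if, in each nonempty group $j$, the empirical frequency of every cell is within $k^{-1/4}$ of its probability under $Q_j(0)$. Otherwise reject $H_0$.

Neither the sensors nor the FC use $f$. No feedback or common randomness is involved.

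### B. Asymptotic optimality of the counting test

**Theorem 4.** *Assume B1, B2 and (1). The false alarm probability of the counting test tends to zero. Its miss probability $\beta_n$ satisfies*
$$-\frac1n\log\beta_n\ge\frac14\log\frac ke+\frac12\langle\log\rho\rangle-\Lambda-o(1),\tag{9}$$
*where*
$$\Lambda=\sup_{\theta>0}\Big\{\tfrac14\log(2ec\,\theta^2)-c\eta D_{Q_1}(\theta)-c(1-\eta)D_{Q_2}(\theta)\Big\}.$$
*For every $M\in\{2,\dots,\infty\}$ and $\epsilon>0$, there are $\eta$ and quantizers with at most $M$ cells such that $\Lambda\le\Lambda_M(c)+\epsilon$. They depend only on $(c,M,\epsilon)$. If every sensor sends the bit $\mathbb 1\{\|\boldsymbol y_i\|^2>n\sigma^2\}$, then $\Lambda\le\frac14\log2$.*

The proof is in Appendix A-D.

## VI. Conclusion

For integrable spectra, we have found the best error exponent over all non-adaptive linear precoders. For log-integrable spectra and a fixed alphabet, we have found the logarithm of the best miss probability up to $o(n)$, over all rules in which each sensor speaks once. Quantized energies approach this optimum without any knowledge of the source.

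These results are asymptotic, and the energy sensors rely on knowing $\sigma^2$. The term of order $n$ in Theorem 3 remains open when $\log M_n$ is of order $\sqrt n$ or larger. We have not treated finite alphabets for sources that violate B2.

## Appendix A: Proofs of Main Results

We divide the data by $\sigma$, so that $\sigma=1$ and $\Gamma_n=T_n(\rho)$. By B1, $\Gamma_n$ is positive definite. Its eigenvalues are denoted by $\lambda_1\ge\dots\ge\lambda_n$.

### A. Proof of Theorem 1

*Step 1: the allocation problem.* By (5), the maximum in (3) may be restricted to $p\le1/\nu$. Thus $h_\nu$ is nonnegative, nondecreasing and Lipschitz in $\lambda$, with $h_\nu(0)=0$. Put
$$J(\nu)=c\nu+\int_0^{\bar c}h_\nu(\lambda(t))\,dt .$$
For any $p$ allowed in (2), we have $\varphi(p\rho)\le\nu p+h_\nu(\rho)\mathbb 1\{p>0\}$. Integration gives $2K_{\rm lin}(c)\le J(\nu)$.

The function $J$ is convex and tends to infinity as $\nu\to\infty$. By B1 and monotone convergence, it also does so as $\nu\to0$. Let $\nu$ be a minimizer, and let $p^-(\lambda)\le p^+(\lambda)$ be the smallest and largest maximizers in (3). The right and left derivatives of $h_\nu(\lambda)$ with respect to $\nu$ are $-p^-(\lambda)$ and $-p^+(\lambda)$. These are bounded by $1/\nu$ in absolute value, so we may differentiate under the integral. Minimality gives
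$$\int_0^{\bar c}p^-(\lambda(t))\,dt\le c\le\int_0^{\bar c}p^+(\lambda(t))\,dt .$$

Choose a symmetric set $\Delta$ with $|\Delta|=\bar c$ on which $\rho$ takes its largest values. The functions $p^\pm(\rho)$ differ only on $\{\rho=\nu/v_*\}$. By splitting this level set, we obtain an even function $p^*$ with $\langle p^*\rangle=c$ that vanishes outside $\Delta$ and is a maximizer in (3) at every point of $\Delta$. Then $\langle\varphi(p^*\rho)\rangle=J(\nu)$. This proves (6), and $p^*$ attains (2).

*Step 2: the converse.* Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $S=\Gamma_n^{1/2}A_nA_n^T\Gamma_n^{1/2}$. At most $\min(n,k)$ of them are nonzero, and the nonzero ones are those of $A_n^T\Gamma_nA_n$. The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues [10]. Hence
$$k=\operatorname{Tr}A_nA_n^T=\operatorname{Tr}\Gamma_n^{-1}S\ge\sum_i\mu_i/\lambda_i .$$
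By (3), $\varphi(\mu_i)\le h_\nu(\lambda_i)+\nu\mu_i/\lambda_i$. Therefore
$$\operatorname{Tr}\varphi(A_n^T\Gamma_nA_n)\le\nu k+\sum_{i\le\min(n,k)}h_\nu(\lambda_i).$$
By Lemma 2(b), the right side is $nJ(\nu)+o(n)$. Lemma 1(b) completes the proof of (i).

*Step 3: the multisine strategy.* Expanding the cosine in Definition 1 gives $A_n=UP^{1/2}V^T$. Here:

- $U$ has the $2r$ normalized cosine and sine vectors of $\mathbb R^n$ with frequencies $j_1,\dots,j_r$ as columns;
- $V$ has the corresponding vectors of $\mathbb R^k$ with frequencies $1,\dots,r$ as columns;
- $P$ is diagonal and contains each $p_l$ twice.

As $j_l<n/2$ and $r<k/2$, both $U$ and $V$ have orthonormal columns. It follows that $\|\boldsymbol a_i\|^2=\frac2k\sum_lp_l=1$. Also, $p_l=(1+o(1))\,p(2\pi j_l/n)$ uniformly in $l$, so the operator norm of $A_n$ is bounded.

Let $g$ and $C_n(g)$ be as in Lemma 2(a). Then
$$\frac1n\operatorname{Tr}\varphi\big(A_n^TC_n(g)A_n\big)=\frac2n\sum_l\varphi\big(p_l\,g(2\pi j_l/n)\big)\longrightarrow\langle\varphi(pg)\rangle .$$
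By Lemma 2(a), (15) and the Lipschitz property of $\varphi$, replacing $C_n(g)$ with $\Gamma_n$ changes the left side by at most $\frac14\max(p)\langle|\rho-g|\rangle+o(1)$. We let $g\to\rho$ in $L^1$ and apply Lemma 1(b). The error exponent is thus $\frac12\langle\varphi(p\rho)\rangle$.

The function $p^*$ is bounded and $|\{p^*>0\}|\le c$. It is therefore the limit in measure of uniformly bounded profiles. Since $\varphi(p\rho)\le p\rho/4$, their exponents tend to $K_{\rm lin}(c)$ by dominated convergence. A diagonal choice of profiles completes the proof of (ii).

*Step 4: the equality case.* Let $c\le1$, and let $\nu$ minimize $J$. Taking $p=1$ in (3) gives $\nu+h_\nu(\lambda)\ge\varphi(\lambda)$, hence $K_{\rm lin}\ge K_{\rm orth}$. Equality requires $p=1$ to be a maximizer for almost every $t\in(0,c)$. By (5), this forces $\lambda(t)\ge\mu_*$ and $\nu=\lambda(t)^2/(1+\lambda(t))^2$, so $\lambda$ is constant.

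Conversely, let $\lambda\ge\mu_*$ be constant on $(0,c)$ and take $\nu=\lambda^2/(1+\lambda)^2$. Then $p=1$ is a maximizer, so $J(\nu)=2K_{\rm orth}(c)$. ∎

### B. Proof of Theorem 2

The lower bound in (8) and the inequality $\Lambda_M\le\frac14\log2$ follow from Theorem 4, which is proved independently below. The equality $\Lambda_\infty=0$ follows from (7), and $\Lambda_M\ge\Lambda_\infty$ because $D_M\le D_\infty$. It remains to prove the upper bound in (8).

*Step 1: regularization.* Fix $\epsilon>0$. Set $\Gamma'=\Gamma_n+\epsilon I_n$ and $R=\Gamma_n^{1/2}\Gamma'^{-1/2}$, so that $R$ is symmetric and $0\preceq R\preceq I_n$. A sensor can replace $\boldsymbol y_i$ with $R\boldsymbol y_i+(I_n-R^2)^{1/2}\tilde{\boldsymbol w}_i$, where $\tilde{\boldsymbol w}_i$ is a private standard Gaussian vector. Under both hypotheses, this turns the model with covariance $\Gamma'$ into the model with covariance $\Gamma_n$. It therefore suffices to bound the miss probability from below when $\boldsymbol x\sim\mathsf N'=\mathcal N(0,\Gamma')$.

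*Step 2: a pointwise bound on the likelihood ratio.* Take $s\in(0,1]$ and let $\mathsf N_s=\mathcal N(0,sI_n)$. Since $\Gamma'\succeq\epsilon I_n$,
$$D(\mathsf N_s\|\mathsf N')\le\frac12\log\det\Gamma'-\frac n2\log(es)+\frac{ns}{2\epsilon}.\tag{10}$$
Fix an $M_n$-ary strategy, and let $\mathcal F_i$ be generated by $\xi,u_1,\dots,u_i$. With the dependence on $\mathcal F_{i-1}$ left implicit, define
$$q_i(u|\boldsymbol x)=\mathbb E_{\boldsymbol w}\,\psi_i(u|\boldsymbol x+\boldsymbol w),\qquad\bar q_i(u)=\int q_i(u|\boldsymbol x)\,d\mathsf N_s(\boldsymbol x).$$
Given $\xi$, the probabilities of the sequence of messages are
$$p_0=\prod_iq_i(u_i|0),\qquad p_1=\int\prod_iq_i(u_i|\boldsymbol x)\,d\mathsf N'(\boldsymbol x).$$
We change the measure from $\mathsf N'$ to $\mathsf N_s$, apply Jensen's inequality, and then apply Lemma 3 to each factor:
$$\begin{aligned}\log p_1&\ge\sum_i\int\log q_i(u_i|\boldsymbol x)\,d\mathsf N_s(\boldsymbol x)-D(\mathsf N_s\|\mathsf N')\\&\ge(1+s)\sum_i\log\bar q_i(u_i)-D(\mathsf N_s\|\mathsf N').\end{aligned}$$
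Writing $r_i=\bar q_i(u_i)/q_i(u_i|0)$, we obtain
$$\ell\le D(\mathsf N_s\|\mathsf N')+\sum_{i=1}^kZ_i,\qquad Z_i=-(1+s)\log r_i-s\log q_i(u_i|0).\tag{11}$$
This bound no longer involves the dependence between sensors created by the common source.

*Step 3: moments under $H_0$.* Let $d_n$ be the largest divergence from the output law under $\mathcal N(0,I_n)$ to the output law under $\mathcal N(0,(1+s)I_n)$, over all randomized $M_n$-ary quantizers of $\mathbb R^n$. By data processing,
$$d_n\le\frac n2\varphi(s)\le\frac{ns^2}4.\tag{12}$$
The entropy of a message is at most $\log M_n$, so
$$\mathbb E_0[Z_i|\mathcal F_{i-1}]\le(1+s)d_n+s\log M_n .$$

Let $L$ be the density of $\mathcal N(0,(1+s)I_n)$ with respect to $\mathcal N(0,I_n)$. Then $r_i=\mathbb E_0[L(\boldsymbol y_i)|\mathcal F_i]$. The inequality $\log^2r\le r+1/r$ and Jensen's inequality give
$$\mathbb E_0\log^2r_i\le1+\mathbb E_0L^{-1}=1+\Big(1+\frac{s^2}{1+2s}\Big)^{n/2}\le1+e^{ns^2/2}.$$
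Next, $\mathbb P_0\big(-\log q_i(u_i|0)>\log M_n+t\big)\le e^{-t}$ for $t\ge0$. Hence the $L^2$ norm of $\log q_i(u_i|0)$ is at most $\log M_n+\sqrt2$.

Suppose that $ns^2$ and $s\log M_n$ stay bounded. Then $\mathbb E_0Z_i^2$ is bounded uniformly in $i$, $n$ and the strategy. The martingale $\sum_i(Z_i-\mathbb E_0[Z_i|\mathcal F_{i-1}])$ therefore has variance $O(k)$. Chebyshev's inequality, Lemma 1(a), (10) and (11) yield
$$-\log\beta_n^*(\alpha;M_n)\le\frac12\log\det\Gamma'-\frac n2\log(es)+\frac{ns}{2\epsilon}+k(1+s)d_n+ks\log M_n+O(\sqrt k).\tag{13}$$

*Step 4: choice of $s$.* Fix $\theta>0$ and take $s=\theta\sqrt{2/n}$. Then $ns^2$ is constant and $s\log M_n\to0$. We have $\limsup d_n\le D_M(\theta)$, by Lemma 4 if $M<\infty$ and by (12) if $M=\infty$. Also,
$$-\tfrac12\log(es)=\tfrac14\log(k/e)-\tfrac14\log(2ec\,\theta^2)+o(1).$$
Applying Lemma 2(c) to $\rho+\epsilon$, we deduce from (13) that
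$$\limsup_n\Big\{-\frac1n\log\beta_n^*-\frac14\log\frac ke\Big\}\le\frac12\langle\log(\rho+\epsilon)\rangle-\frac14\log(2ec\,\theta^2)+cD_M(\theta).$$
Let $\epsilon\to0$ and take the infimum over $\theta$. ∎

### C. Proof of Theorem 3

*Upper bound.* If $\log M_n\le n$, apply (12) and (13) with $\epsilon=1$ and $s=1/B_n$. Here $ns^2\le1$ and $s\log M_n\le1$, so the right side of (13) is at most $\frac n2\log B_n+O(n)$.

If $\log M_n>n$, give the FC all the data. The statistic $k^{-1/2}\sum_i\boldsymbol y_i$ is sufficient. By Lemma 1(b) and concavity of the logarithm,
$$-\log\beta_n^*\le\frac n2\log(1+k\langle\rho\rangle)+O(\sqrt n)=\frac n2\log n+O(n).$$

*Lower bound.* If $\log M_n\le\sqrt n$, use the one-bit rule of Theorem 4. Otherwise set $d=\min(\lfloor\log_2M_n\rfloor,n)$. Each sensor sends the signs of $d$ of its samples, with the sample times assigned cyclically, as in [6, Section 4.3]. Every time $t$ is then covered by at least $m=\lfloor kd/n\rfloor$ distinct sensors, and $m\ge cB_n/2$ for large $n$.

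Keep exactly $m$ signs for each time $t$, and let $N_t$ count the positive ones. Given $\boldsymbol x$, the $N_t$ are independent binomial variables with parameters $m$ and $G(x(t))$. Accept $H_0$ when
$$S=\frac2m\sum_t\Big(N_t-\frac m2\Big)^2\le n .$$
Under $H_0$, $S$ has mean $n/2$ and variance at most $3n/4$. The false alarm probability is thus at most $3/n$. The miss probability is at most $e^n\mathbb E_1e^{-S}$.

Put $\delta=|G(x(t))-\frac12|$, so that $\delta\ge\frac13\min(|x(t)|,1)$. Either $|N_t-m/2|\ge m\delta/2$, or $N_t$ deviates from its conditional mean by at least $m\delta/2$. Hoeffding's inequality therefore gives
$$\mathbb E\big[e^{-2(N_t-m/2)^2/m}\,\big|\,\boldsymbol x\big]\le3e^{-m\delta^2/2}\le3e^{-m\min(x(t)^2,1)/18}.$$
Since $\lambda_1\le\operatorname{Tr}\Gamma_n=n\langle\rho\rangle$, the density of $\boldsymbol x$ is at most $(2\pi)^{-n/2}(\det\Gamma_n)^{-1/2}e^{-\|\boldsymbol x\|^2/(2n\langle\rho\rangle)}$. Integrating coordinate by coordinate, we find
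$$\mathbb E_1e^{-S}\le(\det\Gamma_n)^{-1/2}\Big(3\sqrt{18/(2m)}+3e^{-m/18}\sqrt{n\langle\rho\rangle}\Big)^n .$$
As $m\ge c\sqrt n/2$, the bracket is $O(m^{-1/2})$. By Lemma 2(c), the miss probability is at most $e^{O(n)}B_n^{-n/2}$. ∎

### D. Proof of Theorem 4

*Step 1: false alarm.* By the Berry-Esseen theorem, the cell probabilities under $H_0$ differ from those of $Q_j(0)$ by $O(n^{-1/2})$. Chebyshev's inequality then shows that the false alarm probability tends to zero.

*Step 2: reduction to one variable.* Given $\boldsymbol x$, the $T_i$ are i.i.d., and their law depends only on $\theta=\|\boldsymbol x\|^2/\sqrt{2n}$. Let $\Pi_n(\theta)$ be the conditional probability of accepting $H_0$. The density of $\boldsymbol x$ is at most $(2\pi)^{-n/2}(\det\Gamma_n)^{-1/2}$, and the unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Polar coordinates give
$$\beta_n\le(\det\Gamma_n)^{-1/2}\Big(\frac{2e^2}n\Big)^{n/4}\frac n2\int_0^\infty\theta^{n/2-1}\Pi_n(\theta)\,d\theta.\tag{14}$$
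Set
$$\bar D=\eta D_{Q_1}+(1-\eta)D_{Q_2},\qquad\kappa=\inf_{\theta>0}\Big\{c\bar D(\theta)-\tfrac12\log\theta\Big\}=\tfrac14\log(2ec)-\Lambda .$$
The constant $\kappa$ is finite by Lemma 5(a). In view of (14) and Lemma 2(c), the bound (9) follows once we show that the integral is at most $e^{-n\kappa+o(n)}$.

*Step 3: estimate of the integral.* We split the range at $\theta_0=e^{-2|\kappa|}$ and at a large constant $\Theta$. The part over $(0,\theta_0)$ is at most $\theta_0^{n/2}\le e^{-n\kappa}$.

For large $\theta$, let $\tau$ be the right endpoint of the leftmost cell of $Q_1$. For large $n$, acceptance requires $T_i\le\tau$ for at least $bn$ sensors, where $b=c\eta G(\tau)/2$. With $a=(2n)^{-1/2}$ and $n\ge2$,
$$\mathbb E[e^{-T_i}|\boldsymbol x]=e^{an}(1+2a)^{-n/2}e^{-\theta/(1+2a)}\le e^{(1-\theta)/2}.$$
Hence $\mathbb P(T_i\le\tau|\boldsymbol x)\le e^{\tau+(1-\theta)/2}$. If $\Theta$ is large enough, a union bound over sets of sensors gives, for all $\theta\ge\Theta$,
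$$\theta^{n/2-1}\Pi_n(\theta)\le\theta^{n/2-1}\,2^k\,e^{bn(\tau+(1-\theta)/2)}\le e^{-bn\theta/8}.$$
Enlarging $\Theta$ if necessary, the part over $(\Theta,\infty)$ is at most $e^{-n\kappa}$.

For $\theta\in[\theta_0,\Theta]$, write
$$T_i=\frac{\|\boldsymbol w_i\|^2-n}{\sqrt{2n}}+\theta+\frac{2\boldsymbol x^T\boldsymbol w_i}{\sqrt{2n}}.$$
The first term converges in law to $\mathcal N(0,1)$, and the last has variance $O(n^{-1/2})$ uniformly on this range. The cell probabilities therefore converge uniformly to those of $Q_j(\theta)$, which are bounded away from zero.

We use the method of types [11]. The empirical law of $m$ i.i.d. symbols with law $q$ on $M$ letters lies in a set $E$ with probability at most $(m+1)^M\exp\{-m\inf_{q'\in E}D(q'\|q)\}$. Here the acceptance set of group $j$ shrinks to $Q_j(0)$, and the groups are independent given $\boldsymbol x$. Thus $\Pi_n(\theta)\le e^{-nc\bar D(\theta)+o(n)}$ uniformly on $[\theta_0,\Theta]$. This part of the integral is at most $e^{-n\kappa+o(n)}$, which proves (9).

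*Step 4: choice of the quantizers.* Lemma 5(b) gives $\Lambda\le\Lambda_M(c)+\epsilon$. For the one-bit rule, take $\eta=1$ and the quantizer $Q$ with threshold zero. Then
$$D_Q(\theta)=-\tfrac12\log\big(1-(2G(\theta)-1)^2\big).$$
The square $[-\theta,\theta]^2$ contains the disc of radius $\theta$. Comparing their standard Gaussian measures gives $(2G(\theta)-1)^2\ge1-e^{-\theta^2/2}$, so $D_Q(\theta)\ge\theta^2/4$. Finally,
$$\Lambda\le\sup_\theta\big\{\tfrac14\log(2ec\,\theta^2)-c\theta^2/4\big\}=\tfrac14\log2 .\qquad∎$$

## Appendix B: Technical Lemmas

We use Lidskii's inequality [10]. For symmetric matrices $X,Y$ with eigenvalues in decreasing order,
$$\sum_i|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_1.\tag{15}$$

**Lemma 2.** *Assume B1.*

*(a) Let $g\ge0$ be an even trigonometric polynomial, and let $C_n(g)$ be the circulant matrix with eigenvalues $g(2\pi j/n)$. Then $\|T_n(\rho)-C_n(g)\|_1\le n\langle|\rho-g|\rangle+O(1)$.*

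*(b) The functions $t\mapsto\lambda_{\lceil nt\rceil}$ converge to $\lambda$ in $L^1(0,1)$.*

*(c) (Szegő [12].) Under B2, $\frac1n\log\det T_n(\rho)\to\langle\log\rho\rangle$.*

*Proof.* Splitting a real symbol $u$ into positive and negative parts gives $\|T_n(u)\|_1\le n\langle|u|\rangle$. The matrix $T_n(g)-C_n(g)$ has boundedly many nonzero entries, all bounded. This proves (a).

Statement (b) holds for $C_n(g)$ and $g$, because $g$ is continuous and rearrangement is a contraction in $L^1$. It extends to $T_n(\rho)$ by (a) and (15), on taking for $g$ the Fejér means of $\rho$. Part (c) is the classical determinant theorem. ∎

**Lemma 3.** *Let $\boldsymbol x\sim\mathcal N(0,sI_n)$ and $\boldsymbol w\sim\mathcal N(0,I_n)$ be independent, and let $\psi:\mathbb R^n\to[0,1]$ be measurable. Then*
$$\mathbb E_{\boldsymbol x}\log\mathbb E_{\boldsymbol w}\psi(\boldsymbol x+\boldsymbol w)\ge(1+s)\log\mathbb E\,\psi(\boldsymbol x+\boldsymbol w).$$

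*Proof.* Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb EXY^T=rI_n$ and $0<r<1$. Borell's reverse hypercontractivity [8], with outer exponent zero as in [9], states that for bounded measurable $h\ge0$,
$$\mathbb E\log\mathbb E[h(Y)|X]\ge\frac1{1-r^2}\log\mathbb E\,h(Y)^{1-r^2}.$$
Take $X=\boldsymbol x/\sqrt s$ and $Y=(\boldsymbol x+\boldsymbol w)/\sqrt{1+s}$, so that $1-r^2=1/(1+s)$. Conclude with $\psi^{1/(1+s)}\ge\psi$. ∎

**Lemma 4.** *Let $M_n=M<\infty$ and $s=\theta\sqrt{2/n}$. Then the quantity $d_n$ of Appendix A-B satisfies $\limsup d_n\le D_M(\theta)$.*

*Proof.* Let $\boldsymbol y\sim\mathcal N(0,I_n)$ and $T=(\|\boldsymbol y\|^2-n)/\sqrt{2n}$. The density $L$ of Appendix A-B satisfies
$$\log L=\frac\theta{1+s}T-\frac n2\varphi(s),\qquad\frac n2\varphi(s)\to\frac{\theta^2}2 .$$
Let $F_n$ be the distribution function of $T$. Then $Z=G^{-1}(F_n(T))$ is standard normal. The quantile functions of $T$ converge to $G^{-1}$ and its sixth moments are bounded, so $T-Z\to0$ in $L^4$. Set $W=e^{\theta Z-\theta^2/2}$ and $\delta=\log(L/W)$. Then $\delta\to0$ in $L^4$.

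Let $u$ be the output of any randomized $M$-ary quantizer of $\boldsymbol y$. The divergence to be bounded is $-\mathbb E\log\mathbb E[L|u]$. Two applications of Jensen's inequality give
$$\log\frac{\mathbb E[L|u]}{\mathbb E[W|u]}\ge\frac{\mathbb E[W\delta\mid u]}{\mathbb E[W|u]}\ge-\mathbb E\big[W|\delta|\,\big|\,u\big]\;\mathbb E[W^{-1}|u].$$
By Hölder's inequality,
$$-\mathbb E\log\mathbb E[L|u]\le-\mathbb E\log\mathbb E[W|u]+\|W\|_{L^4}\|\delta\|_{L^4}\|W^{-1}\|_{L^2}.$$
The last term tends to zero and does not depend on the quantizer.

It remains to show that $-\mathbb E\log\mathbb E[W|u]\le D_M(\theta)$. This is the optimality of likelihood ratio quantizers [13], whose short proof we include. Put $a_j=\mathbb E[W|u=j]$ for each symbol $j$ of positive probability. Let $v$ be the smallest index $j$ that maximizes $1-\log a_j-W/a_j$. These functions are affine in $W$, so $v$ partitions the range of $Z$ into at most $M$ intervals. Using $1-\log a-w/a\le-\log w$, we obtain
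$$\begin{aligned}-\mathbb E\log a_u&=\mathbb E[1-\log a_u-W/a_u]\le\mathbb E[1-\log a_v-W/a_v]\\&\le-\mathbb E\log\mathbb E[W|v]\le D_M(\theta).\qquad∎\end{aligned}$$

**Lemma 5.** *For a scalar quantizer $Q$, let $g_Q(\theta)=cD_Q(\theta)-\frac14\log(2ec\,\theta^2)$.*

*(a) The function $g_Q$ is smooth and convex on $(0,\infty)$, and tends to $+\infty$ at both ends.*

*(b) For all $M\in\{2,\dots,\infty\}$ and $\epsilon>0$, there are quantizers $Q_1,Q_2$ with at most $M$ cells and $\eta\in(0,1]$ such that $\eta g_{Q_1}+(1-\eta)g_{Q_2}\ge-\Lambda_M(c)-\epsilon$ on $(0,\infty)$.*

*Proof.* (a) The probability that $\mathcal N(\theta,1)$ gives to an interval is smooth and positive. It is log-concave in $\theta$, being a convolution of log-concave functions. Hence $D_Q$ is smooth and convex. Since $D_Q\ge0$, we have $g_Q\to\infty$ as $\theta\to0$. If $Q$ has $m$ cells and its leftmost cell ends at $\tau$, then
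$$D_Q(\theta)\ge-G(\tau)\log G(\tau-\theta)-\log m,$$
which grows quadratically as $\theta\to\infty$.

(b) By (a), $\Lambda_M(c)$ is finite and the sets $\{g_Q\le-\Lambda_M(c)-\epsilon\}$ are compact intervals, possibly empty. By (7), their intersection over all $Q$ with at most $M$ cells is empty. Two of them, possibly equal, therefore have empty intersection. Denote the corresponding quantizers by $Q_1$ and $Q_2$.

The convex function $\max(g_{Q_1},g_{Q_2})$ exceeds $-\Lambda_M(c)-\epsilon$ everywhere. At one of its minimizers, zero is a convex combination of the derivatives of the functions that attain the maximum. The same combination of $g_{Q_1}$ and $g_{Q_2}$ is convex, is stationary at that point, and exceeds $-\Lambda_M(c)-\epsilon$ there. It thus exceeds this value everywhere. Exchanging $Q_1$ and $Q_2$ if necessary, we have $\eta>0$. ∎

## References

[1] P. Bianchi, J. Jakubowicz and F. Roueff, "Neyman-Pearson detection of a Gaussian source using dumb wireless sensors," arXiv:1001.4703, 2010. Journal version: "Linear precoders for the detection of a Gaussian process in wireless sensors networks," *IEEE Trans. Signal Process.*, vol. 59, 2011.

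[2] E. Grossi and M. Lops, "Space-time code design for MIMO detection based on Kullback-Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] J. A. Maya, L. Rey Vega and C. G. Galarza, "Distributed detection of a random process over a multiple access channel under energy and bandwidth constraints," arXiv:1410.3929, 2014.

[4] J. Acharya, C. L. Canonne and H. Tyagi, "Distributed signal detection under communication constraints," in *Proc. COLT*, 2020.

[5] B. Szabó, L. Vuursteen and H. van Zanten, "Optimal distributed composite testing in high-dimensional Gaussian models with 1-bit communication," *IEEE Trans. Inf. Theory*, 2022, arXiv:2012.04957.

[6] B. Szabó, L. Vuursteen and H. van Zanten, "Optimal high-dimensional and nonparametric distributed testing under communication constraints," *Ann. Statist.*, 2023, arXiv:2202.00968.

[7] C. L. Canonne and Nimitt, "Distributed Gaussian mean testing under communication constraints: messages, samples, and coins," arXiv:2605.29426, 2026.

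[8] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[9] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," arXiv:1812.10129, 2018.

[10] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[12] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[13] J. N. Tsitsiklis, "Extremal properties of likelihood-ratio quantizers," *IEEE Trans. Commun.*, vol. 41, 1993.
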